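\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\mathcal X}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
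\setlist[enumerate]{label={\rm(\roman*)},itemsep=1pt}

\title{Inertial Acceleration without Smoothness:\\
Optimal Subgradient Rates for Convex Functions\\
Equivalent to an Unknown Hilbertian Seminorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $f$ be a convex function on a Hilbert space, with known minimum
value, such that $f-\min f$ is within a factor $\rho$ of a translate
of a continuous Hilbertian seminorm. The seminorm is unknown and may
be degenerate, and $f$ need not be differentiable. We prove that, for
fixed $\rho$ and in infinite dimension, the minimax error of
deterministic first-order methods after $N$ oracle calls has exact
order $N^{-1/2-\arcsin(1/\rho)/\pi}$. Given $\rho$ and a Lipschitz
bound, this order is attained by applying a relaxed subgradient
projector to prescribed affine combinations of the whole orbit. When
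the seminorm comes instead from a quotient of $\XX\oplus_2\ell^2$,
where $\XX$ is a Banach space, the classical order $N^{-1/2}$ can be
improved for every $\rho$ if and only if $\XX$ is superreflexive. The
upper bounds are proved for a class of quasinonexpansive operators
which may be discontinuous and may change at every iteration.
\end{abstract}

\section{Introduction}

Many optimization methods in a real Hilbert space $\HH$ iterate
operators that are only quasinonexpansive: they do not increase the
distance to a fixed point, but they need not be continuous. The
standard example is due to Polyak \cite{Poly69}. Let
$f\colon\HH\to\RR$ be a continuous convex function with known minimum
$f_*$, and let $s$ be a selection of $\partial f$. The subgradient
projector fixes the minimizers of $f$ and maps any other point $x$ to
\begin{equation}
\label{e:G}
Gx=x-\frac{f(x)-f_*}{\|s(x)\|^2}\,s(x).
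\end{equation}

There are two classical ways of using the past of an iteration. Mann
\cite{Mann53} averaged the previous iterates in order to obtain
convergence, and Polyak \cite{Poly64} extrapolated them in order to
gain speed. Combettes and Glaudin \cite{Comb17} placed both in one
scheme, whose basic form is
\begin{equation}
\label{e:CG}
(\forall n\in\NN)\quad x_{n+1}=T_n\overline x_n,
\qquad\overline x_n\in\aff(x_j)_{0\leq j\leq n},
\end{equation}
with quasinonexpansive operators $T_n$. They proved weak convergence
theorems, obtained a mean value version of Polyak's method
\cite[Example~4.13]{Comb17}, and noted that an inertial version can be
obtained as well. Their analysis does not say whether the affine hull
of the orbit can make such a discontinuous iteration faster.

The known lower bounds suggest that it cannot. For a Lipschitzian
function, the best of the first $N$ iterates of $G$ has error
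$O(N^{-1/2})$, and no first-order method has a better dimension-free
guarantee \cite{Nemi83}. Neither a quadratic upper bound \cite{Gouj22}
nor a restricted secant inequality with an upper error bound
\cite{Guil22} allows accelerated rates. The dimension-free accelerated
rates of which we are aware rest on some continuity of the gradient
\cite{Barr20,Lan15,Nest15}, or on an explicit formula for $f$ from
which a smooth approximation can be built \cite{Nest05}.

We show that smoothness can be replaced by a condition on the values
of $f$. Suppose that, for some $z\in\HH$, $M>0$, $\rho\geq1$, and some
seminorm $p\leq\|\cdot\|$,
\begin{equation}
\label{e:sand}
(\forall x\in\HH)\quad
\frac{M}{\rho}\,p(x-z)\leq f(x)-f_*\leq M\,p(x-z).
\end{equation}
The method is given $f_*$, $M$, and $\rho$, but not $p$, which may be
degenerate or arbitrarily ill-conditioned. Our two main results
concern the minimax error of deterministic first-order methods after
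$N$ oracle calls in $\HH=\ell^2$, measured in units of $M\|x_0-z\|$.
\begin{itemize}
\item
If $p$ is Hilbertian, the minimax error lies between
$(7\rho)^{-1}(N+2)^{-\nu(\rho)}$ and $126\rho\,(N+2)^{-\nu(\rho)}$
(Theorem~\ref{t:A}), where
\begin{equation}
\label{e:nu}
\nu(\rho)=\frac12+\frac1\pi\arcsin\frac1\rho.
\end{equation}
Thus every finite $\rho$ gives an exponent larger than $1/2$. For
instance, $\nu(2)=2/3$ and $\nu(\sqrt2)=3/4$.
\item
Let $\XX$ be a Banach space and let $p$ come from a quotient of
$\XX\oplus_2\ell^2$. The minimax error is $o(N^{-1/2})$ for every
$\rho$ if and only if $\XX$ is superreflexive. If $\XX$ is a UMD
space, a power of $N$ is gained (Theorem~\ref{t:B}).
\end{itemize}
Both upper bounds are achieved by \eqref{e:CG} with prescribed
coefficients and with the subgradient projector relaxed by the factor
$\|s(x)\|^2/M^2\leq1$, that is,
\begin{equation}
\label{e:T}
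Tx=x-\frac{f(x)-f_*}{M^2}\,s(x).
\end{equation}

The endpoints of \eqref{e:nu} are classical: $\nu(1)=1$ is the
exponent for the residual of a linear equation \cite{Nemi92}, and the
limit $1/2$ is that of \cite{Nemi83}. To our knowledge, the
intermediate exponents and the role of superreflexivity are new.
Two-sided bounds by a Euclidean norm underlie optimization in relative
scale \cite{Nest09}, and martingale type governs the regret of mirror
descent \cite{Sreb11}. In those works, however, the relevant norm is
known and is built into the algorithm.

Several tools in the proofs are borrowed. Frequency-domain
inequalities combined with a continuation argument come from robust
control \cite{Megr97}; see \cite{Less16} for such methods in
optimization. Our coefficients are based on the discrete fractional
integrals of \cite{Lubi86}. The Hilbert transform is used as a
multiplier in the manner of Kaplan's work on parabolic equations
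\cite{Kapl66}. The lower bounds use Szeg\H{o}'s form of Markov's
inequality at a corner \cite{Szeg25} and the resisting oracle of
\cite{Carm20,Nemi83}.

The upper bounds depend on a single inequality satisfied by
\eqref{e:T}. We therefore work with the following fixed point problem.

\begin{problem}
\label{prob:1}
Let $\ZZ$ be a real Banach space, let $D\colon\HH\to\ZZ$ be linear
with $\|D\|\leq1$, and set $p=\|D\cdot\|$. Let $z\in\HH$ and
$\rho\geq1$. For every $n\in\NN$, let $T_n\colon\HH\to\HH$ satisfy
\begin{equation}
\label{e:hyp}
(\forall x\in\HH)(\forall y\in\HH)\quad
2\scal{y-x}{x-T_nx}\leq p(y-z)^2-\frac{p(x-z)^2}{\rho^2}.
\end{equation}
The task is to find a point in $S=z+\ker D$ by evaluating the
operators $(T_n)_{n\in\NN}$ only.
\end{problem}

\begin{algorithm}
\label{algo:1}
In Problem~\ref{prob:1}, let $\alpha\in[1,2]$. Set
$\phi_n=\binom{n+2}{2}$ and define $(\kappa_j)_{j\geq1}$ by
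\begin{equation}
\label{e:K}
K(\zeta)=\sum_{j\geq1}\kappa_j\zeta^j
=\frac{(1-\zeta)^{-\alpha}-(1-\zeta)^2}{16},\qquad|\zeta|<1.
\end{equation}
Let $x_0\in\HH$ and iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\displaystyle\overline x_n=x_0+\frac1{\phi_n}\sum_{j=0}^{n-1}
\kappa_{n-j}\,\phi_j\,(x_{j+1}-\overline x_j)\\[4mm]
\displaystyle y_n=\binom{n+4}{4}^{-1}\sum_{j=0}^n
(n-j+1)\,\phi_j\,\overline x_j\\[4mm]
x_{n+1}=T_n\overline x_n.
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{remark}\leavevmode
\begin{enumerate}
\item
Each $T_n$ is quasinonexpansive with $\Fix T_n=S$
(Lemma~\ref{l:cone}). No continuity is assumed, and $T_n$ may vary
arbitrarily with $n$ subject to \eqref{e:hyp}.
\item
By induction, $\overline x_n$ is an affine combination of
$x_0,\ldots,x_n$ with coefficients that depend only on $n$ and
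$\alpha$. Hence \eqref{e:algo} has the form \eqref{e:CG}. It uses the
whole orbit. We do not rely on the conditions placed on the
coefficients in \cite{Comb17}.
\item
The output $y_n$ is a convex combination of
$\overline x_0,\ldots,\overline x_n$, and it costs $n$ evaluations.
\item
We have $16\kappa_1=\alpha+2$, $16\kappa_2=\alpha(\alpha+1)/2-1$, and
$16\kappa_j=\binom{j+\alpha-1}{j}$ for $j\geq3$. In particular,
$\kappa_j\geq0$ for every $j$.
\end{enumerate}
\end{remark}

Section~\ref{sec:2} collects the lemmas. Algorithm~\ref{algo:1} is
analyzed in Section~\ref{sec:3}, and the two complexity theorems are
proved in Section~\ref{sec:4}. Section~\ref{sec:5} contains examples.

\medskip\noindent
{\bfseries Notation.}
The scalar product of a Hilbert space is $\scal{\cdot}{\cdot}$. It is
extended to the complexification so as to be linear in the first
variable. The distance to a closed convex set $C$ is $d_C$ and the
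projector onto it is $P_C$. For a sequence $a=(a_n)$, we set
$\|a\|_2^2=\sum_n\|a_n\|^2$. A Banach space is superreflexive if every
Banach space finitely representable in it is reflexive.

\section{Preliminary results}
\label{sec:2}

We first rewrite \eqref{e:hyp} in homogeneous form. Set
$p^\circ(g)=\sup\{\scal{y}{g}\mid p(y)\leq1\}$ and
\begin{equation}
\label{e:cone}
\CC=\big\{(a,g)\in\HH\times\HH\;\big|\;
p^\circ(g)^2+\rho^{-2}p(a)^2\leq2\scal{a}{g}\big\}.
\end{equation}
The set $\CC$ is stable under multiplication by positive scalars.

\begin{lemma}
\label{l:cone}
The following hold:
\begin{enumerate}
\item
\eqref{e:hyp} holds if and only if $(x-z,x-T_nx)\in\CC$ for every
$x\in\HH$.
\item
If $(a,g)\in\CC$, then $\|g\|\leq p^\circ(g)$ and $\|g\|\leq2\|a\|$.
\item
In Problem~\ref{prob:1}, $z$ may be replaced by any point of $S$, and
$T_n$ is quasinonexpansive with $\Fix T_n=S$.
\end{enumerate}
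\end{lemma}
\begin{proof}
(i): Use $\sup_y(2\scal{y-z}{g}-p(y-z)^2)=p^\circ(g)^2$.

(ii): Since $p\leq\|\cdot\|$, we have
$\|g\|^2\leq p^\circ(g)^2\leq2\scal{a}{g}$.

(iii): The function $p(\cdot-z)$ is the same for all $z\in S$. By (i)
and (ii), $\|T_nx-z\|^2\leq\|x-z\|^2-\rho^{-2}p(x-z)^2$ for every
$x\in\HH$ and $z\in S$. The remaining claims follow.
\end{proof}

\begin{lemma}
\label{l:trig}
Let $\alpha\in[1,2]$, let $|\psi|\leq\pi/2$, and set
$\beta=(\alpha-1)\pi/2$. Then the following hold:
\begin{enumerate}
\item
$\cos\alpha\psi+\sin\beta\,\sin^2\psi\geq\cos^2\psi$.
\item
If $\alpha<2$, then
$\cos\alpha\psi+(\tan\beta)\,\psi\sin\alpha\psi\geq\cos^2\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\psi>0$.

(i): The function $\xi\mapsto\xi\cot\xi$ decreases on
$\left]0,\pi/2\right]$. Taking logarithmic derivatives shows that
$\sin(\alpha\psi/2)/\sin\psi$ is nondecreasing in $\psi$. Hence
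\[
1-\cos\alpha\psi=2\sin^2(\alpha\psi/2)
\leq2\sin^2(\alpha\pi/4)\sin^2\psi=(1+\sin\beta)\sin^2\psi.
\]

(ii): We have
$\psi\sin\alpha\psi\geq\psi\sin\psi\cos((\alpha-1)\psi)
\geq\sin^2\psi\cos\beta$. Now apply (i).
\end{proof}

For $r\in\left]0,1\right[$ and a sequence $g$ in $\HH$, set
$(K_rg)_n=\sum_{j<n}\kappa_{n-j}r^{n-j}g_j$. By Young's inequality,
$\|K_rg\|_2\leq K(r)\|g\|_2$. We attach to the orbit of
Algorithm~\ref{algo:1} the sequences
\begin{equation}
\label{e:orbit}
a_n=r^n\phi_n(\overline x_n-z),\qquad
g_n=r^n\phi_n(\overline x_n-x_{n+1}),\qquad
b_n=r^n\phi_n(x_0-z).
\end{equation}
They satisfy $(a_n,g_n)\in\CC$ and $a+K_rg=b$. The next lemma will
allow us to take their Fourier transforms.

\begin{lemma}
\label{l:cont}
Let $r\in\left]0,1\right[$. Suppose that there exists $\gamma>0$ such
that, for every $\tau\in\left]0,r\right]$ and every square summable
sequence $(a'_n,g'_n)_{n\in\NN}$ in $\CC$,
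\begin{equation}
\label{e:gain}
\|g'\|_2\leq\gamma\,\|a'+K_\tau g'\|_2.
\end{equation}
Then the sequences \eqref{e:orbit} are square summable.
\end{lemma}
\begin{proof}
Let $\widetilde a$, $\widetilde g$, $\widetilde b$ be the sequences
\eqref{e:orbit} without the factor $r^n$. Clearly $\|b\|_2<+\infty$.
Call $\tau\in\left]0,r\right]$ \emph{good} if $(\tau^n\widetilde g_n)$
is square summable. In that case so is $(\tau^n\widetilde a_n)$, by
Young's inequality.

Suppose that $K(\tau)\leq1/4$, and let $\Gamma_k$ be the norm of
$(\tau^n\widetilde g_n)_{0\leq n\leq k}$. Lemma~\ref{l:cone}(ii) gives
$\Gamma_k\leq2\|b\|_2+\Gamma_k/2$ for every $k$. Since $K(0)=0$, every
small $\tau$ is therefore good.

Now let $\sigma$ be good, and let $\tau\in\left]\sigma,r\right]$
satisfy $\gamma(K(\tau)-K(\sigma))\leq1/2$. Fix $k\in\NN$, and set
$m_n=\tau^n$ for $n\leq k$ and $m_n=\tau^k\sigma^{n-k}$ for $n>k$.
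Then $(a'_n,g'_n)=(m_n\widetilde a_n,m_n\widetilde g_n)$ defines a
square summable sequence in $\CC$, and
\[
(a'+K_\tau g')_n=m_n\widetilde b_n+\sum_{j<n}\kappa_{n-j}
\Big(\tau^{n-j}-\frac{m_n}{m_j}\Big)g'_j.
\]
Since $\sigma^{n-j}\leq m_n/m_j\leq\tau^{n-j}$, \eqref{e:gain} yields
$\|g'\|_2\leq\gamma\|b\|_2+\|g'\|_2/2$. This bounds $\|g'\|_2$
independently of $k$, so $\tau$ is good. As $K$ is uniformly
continuous on $[0,r]$, finitely many such steps show that $r$ is good.
\end{proof}

Let $\XX$ be a real Banach space and let $R$ be the right shift on
$\ell^2(\mathbb Z;\XX)$. For $r\in\left[0,1\right[$, define a damped
Hilbert transform and a bound on its norm by
\begin{equation}
H_r=\sum_{j\geq1}\frac{r^j}{j}(R^j-R^{-j})\quad\text{and}\quad
\eta_r(\XX)=\sup_{0\leq\tau\leq r}\|H_\tau\|.
\end{equation}
The symbol of $H_r$ is
\begin{equation}
\label{e:symb}
\sum_{j\geq1}\frac{r^j}{j}(e^{ij\omega}-e^{-ij\omega})
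=-2i\arg(1-re^{i\omega}).
\end{equation}
Item (ii) below is a version of Pisier's estimate for Hilbert matrices
in superreflexive spaces (see \cite{Pisi16}). We prove it in the form
that we need.

\begin{lemma}
\label{l:hilb}
The following hold:
\begin{enumerate}
\item
If $\ZZ$ is a quotient of $\XX\oplus_2\ell^2$, then
$\eta_r(\ZZ)\leq\max\{\eta_r(\XX),\pi\}$.
\item
If $\XX$ is superreflexive, there exist $C>0$ and
$\varepsilon\in\left]0,1\right[$ such that, for every $r$,
$\eta_r(\XX)\leq C|\ln(1-r)|^{1-\varepsilon}$.
\item
If $\XX$ is a UMD space, then $\sup_r\eta_r(\XX)<+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By \eqref{e:symb}, $\eta_r(\ell^2)\leq\pi$. This gives the bound
for $\XX\oplus_2\ell^2$. It passes to a quotient by lifting each term
of a sequence with almost the same norm.

(ii): By \cite{Pisi75}, $\XX$ has an equivalent norm whose modulus of
smoothness is of power type $1+\delta$ for some
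$\delta\in\left]0,1\right]$. We use this norm, which affects only $C$.
The space $\ell^2(\mathbb Z;\XX)$ has the same property
\cite{Figi76}. Equivalently, $\Phi=\|\cdot\|_2^{1+\delta}$ is
differentiable and, for some $C_0$,
$\|\Phi'(v)-\Phi'(w)\|\leq C_0\|v-w\|_2^\delta$ for all $v$ and $w$
(see \cite{Xu91}).

Let $\|x\|_2=1$ and $v_\tau=(H_r-H_\tau)x$ for $0\leq\tau\leq r$. The
derivative $H'_\tau=\sum_{j\geq1}\tau^{j-1}(R^j-R^{-j})$ is a
convolution with a sequence of total variation $4$. Hence
$\|(R-\Id)H'_\tau\|\leq4$, and therefore
$\|R^jv_\tau-R^{-j}v_\tau\|_2\leq8j(1-\tau)$. Since $\Phi$ is shift
invariant,
\begin{align*}
-\frac{d}{d\tau}\Phi(v_\tau)
&=\sum_{j\geq1}\tau^{j-1}
\big(\Phi'(R^{-j}v_\tau)-\Phi'(R^jv_\tau)\big)x\\
&\leq C_0\sum_{j\geq1}\tau^{j-1}\big(1+8j(1-\tau)\big)
=\frac{9C_0}{1-\tau}.
\end{align*}
Integration over $[0,r]$ gives
$\|H_rx\|_2^{1+\delta}\leq9C_0|\ln(1-r)|$.

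(iii): If $\XX$ is UMD, the convolution $H$ with $(1/j)_{j\neq0}$ is
bounded on $\ell^2(\mathbb Z;\XX)$ \cite{Berk86}. The number
$r^{|n-k|}$ is the mean of
$\cos n\omega\cos k\omega+\sin n\omega\sin k\omega$ against the
Poisson kernel. Hence $\|H_r\|\leq2\|H\|$.
\end{proof}

The last two lemmas serve for the lower bounds. The exponent in the
first one goes back to \cite{Szeg25}.

\begin{lemma}
\label{l:markov}
Let $\theta\in\left[0,\pi/2\right[$, let $n\geq1$, and set
$\alpha=2-2\theta/\pi$ and
$\Delta=\{\tau e^{i\chi}\mid0\leq\tau\leq1,\ |\chi|\leq\theta\}$.
There exist $\lambda_1,\ldots,\lambda_m$ in $\Delta$ and nonnegative
numbers $\omega_1,\ldots,\omega_m$ with sum $1$ such that every
complex polynomial $P$ of degree at most $n$ satisfies
\begin{equation}
\label{e:markov}
|P'(0)|\leq e\,(2n+1)^\alpha\sum_{j=1}^m\omega_j|P(\lambda_j)|.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $|P|\leq1$ on $\Delta$, and set $F(\xi)=P(\xi/(1+\xi))$.
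If $|\arg\xi|\leq\theta$, then $1+1/\xi$ lies in the same sector and
has real part at least $1$. Hence $\xi/(1+\xi)\in\Delta$ and
$|F(\xi)|\leq1$.

The map $w\mapsto-w^\alpha$ sends the open right half-plane onto the
complement of this closed sector, and the imaginary axis to its
boundary. The function $F(-w^\alpha)$ has a pole of order at most $n$
at $w=1$ and no other. Thus $F(-w^\alpha)(1-w)^n/(1+w)^n$ is
holomorphic in the half-plane and continuous up to its boundary,
including $\infty$. By the maximum principle, its modulus is at most
$1$. For $|w|=1/(2n+1)$, we get $|F(-w^\alpha)|\leq(1+1/n)^n\leq e$.
Altogether, $|F|\leq e$ on the circle $|\xi|=(2n+1)^{-\alpha}$, and
Cauchy's estimate gives $|P'(0)|=|F'(0)|\leq e(2n+1)^\alpha$.

This bounds the norm of the functional $P\mapsto P'(0)$ on a
finite-dimensional subspace of $C(\Delta)$. The dual unit ball of that
subspace is the convex hull of the unimodular multiples of point
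evaluations, and \eqref{e:markov} follows.
\end{proof}

The next lemma builds a nonsmooth convex function whose subgradients
reveal a prescribed chain of subspaces one step at a time. The
constant $\rho$ is preserved exactly, and this is why our upper and
lower exponents agree.

\begin{lemma}
\label{l:chain}
Let $q$ be a seminorm on a Euclidean space $\KK$, let $a\in\KK$, let
$\rho\geq1$, and let $\{0\}=V_0\subset V_1\subset\cdots\subset V_N$ be
subspaces of $\KK$. For $k<N$, set $E_k=\RR a+V_k$, and suppose that
\begin{equation}
\label{e:chain}
(\forall k<N)(\forall x\in E_k)(\forall y\in V_{k+1}^\perp)\quad
q(x)\leq\rho\,q(x+y).
\end{equation}
Then there exist a seminorm $\varphi$ and a selection $s_0$ of
$\partial\varphi$ such that $q/\rho\leq\varphi\leq q$ and
$s_0(E_k)\subset V_{k+1}$ for every $k<N$.
\end{lemma}
\begin{proof}
For $k<N$, set $q_k(x)=\inf\{q(x+y)\mid y\in V_{k+1}^\perp\}$. Set
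also $q_N=q$ and $E_N=\KK$. Then $q_0\leq\cdots\leq q_N$ are seminorms
and $q_k\geq q/\rho$ on $E_k$. Define $\varphi_0=q_0$ and
\[
\varphi_k(x)=\inf_{y\in E_{k-1}}
\big(\varphi_{k-1}(y)+q_k(x-y)\big),\qquad1\leq k\leq N.
\]
Each $\varphi_k$ is a seminorm, and the choice $y=0$ gives
$\varphi_k\leq q_k$. Since $q_k\geq q_{k-1}\geq\varphi_{k-1}$, the
triangle inequality gives $\varphi_k\geq\varphi_{k-1}$. The choice
$y=x$ shows that equality holds on $E_{k-1}$. If $x\in E_k$ and
$y\in E_{k-1}$, then $x-y\in E_k$. By induction, therefore,
$\varphi_k\geq q/\rho$ on $E_k$.

Set $\varphi=\varphi_N$, so that $q/\rho\leq\varphi\leq q$. For $k<N$,
we have $\varphi\geq\varphi_k$, with equality on $E_k$. Hence
$\varnothing\neq\partial\varphi_k(x)\subset\partial\varphi(x)$ for
$x\in E_k$. Since $\varphi_k$ vanishes on $V_{k+1}^\perp$, its
subgradients lie in $V_{k+1}$. It remains to choose
$s_0(x)\in\partial\varphi_k(x)$, where $k\leq N$ is the least index
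such that $x\in E_k$.
\end{proof}

\section{Asymptotic behavior of Algorithm~\ref{algo:1}}
\label{sec:3}

Both proofs in this section take place on a circle. For a square
summable sequence $a$, set
$\widehat a(\omega)=\sum_na_ne^{in\omega}$, and let $\oint$ denote the
mean over $\omega\in[-\pi,\pi]$. Given $r\in\left]0,1\right[$, write
\begin{equation}
h=1-r,\qquad\zeta=re^{i\omega},\qquad1-\zeta=ue^{-i\psi},\qquad
t=\cos^2\psi,
\end{equation}
where $u>0$ and $|\psi|<\pi/2$. From $\re(1-\zeta)\geq h$ and
$|\zeta|^2=1-2u\cos\psi+u^2\leq1$ we get
\begin{equation}
\label{e:ut}
h\leq u\leq2,\qquad u^2\leq4t,\qquad1/t\leq u^2/h^2.
\end{equation}
Since $\oint u^{-2}=1/(1-r^2)\leq1/h$, it follows that
\begin{equation}
\label{e:int}
\oint\frac{u^{-k}}{t}\leq h^{1-k}\quad\text{for every real}\;k\geq4.
\end{equation}
To estimate $y_N$ for $N\geq1$, we shall take $r=N/(N+2)$. Then
$r^N\geq e^{-2}$ and $\binom{N+4}{4}\geq(N+2)^4/24$, so that
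\begin{equation}
\label{e:rN}
h=\frac{2}{N+2}\quad\text{and}\quad
r^N\binom{N+4}{4}\geq\frac{2}{3e^2h^4}.
\end{equation}

\begin{theorem}
\label{t:1}
Consider the setting of Algorithm~\ref{algo:1}. Suppose that $\ZZ$ is
a Hilbert space and that $1\leq\alpha\leq2\nu(\rho)$. Then the
following hold:
\begin{enumerate}
\item
$p(y_N-z)\leq126\,\rho\,d_S(x_0)\,(N+2)^{-\alpha/2}$ for every
$N\geq1$.
\item
$p(y_N-z)=o(N^{-\alpha/2})$, and $(y_N)_{N\in\NN}$ converges strongly
to $P_Sx_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:cone}(iii), we may take $z=P_Sx_0$. Set
$d=\|x_0-z\|$.

We first derive an inequality for an arbitrary square summable
sequence $(a_n,g_n)_{n\in\NN}$ in $\CC$. Let $r\in\left]0,1\right[$,
and set $b=a+K_rg$ and
$Y=\widehat b-(1-\zeta)^{-\alpha}\widehat g/16$. Since
$\widehat b=\widehat a+K(\zeta)\widehat g$, we have
\begin{equation}
\label{e:Y}
\widehat g=16(1-\zeta)^\alpha(\widehat b-Y)\quad\text{and}\quad
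\widehat a=Y+\frac{(1-\zeta)^2}{16}\,\widehat g.
\end{equation}
By the Riesz representation theorem, $g_n=D^*w_n$ with
$\|w_n\|=p^\circ(g_n)$. By \eqref{e:cone}, $w$ is square summable. Set
$\xi=\scal{\widehat a}{\widehat g}=\scal{D\widehat a}{\widehat w}$.
Summing the inequalities that define $\CC$ and using Parseval's
identity, we obtain
\begin{equation}
\label{e:pars}
\oint\big(\|\widehat w\|^2+\rho^{-2}\|D\widehat a\|^2-2\re\xi\big)
\leq0.
\end{equation}
Split the first two terms into parts of weights $t$ and $1-t$. Since
$\|\widehat g\|\leq\|\widehat w\|$ and
$|\xi|\leq\|D\widehat a\|\,\|\widehat w\|$, the integrand is at least
\[
t\|\widehat g\|^2+t\rho^{-2}\|D\widehat a\|^2+\Theta(\xi),
\quad\text{where}\quad
\Theta(\xi)=\frac{2(1-t)}{\rho}|\xi|-2\re\xi.
\]
The function $\Theta$ is positively homogeneous and $4$-Lipschitzian.
The assumption on $\alpha$ means that
$\sin((\alpha-1)\pi/2)\leq1/\rho$, so Lemma~\ref{l:trig}(i) gives
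$\Theta(-e^{i\alpha\psi})\geq2t$. By \eqref{e:Y},
\[
\xi=16u^\alpha e^{i\alpha\psi}
\big(\scal{Y}{\widehat b}-\|Y\|^2\big)
+\frac{(1-\zeta)^2}{16}\|\widehat g\|^2.
\]
Therefore
$\Theta(\xi)\geq32tu^\alpha\|Y\|^2-64u^\alpha|\scal{Y}{\widehat b}|
-u^2\|\widehat g\|^2/4$. Since $u^2\leq4t$, \eqref{e:pars} yields
\begin{equation}
\label{e:master}
\frac{I}{\rho^2}+32J\leq64\oint u^\alpha|\scal{Y}{\widehat b}|,
\quad\text{where}\quad I=\oint t\|D\widehat a\|^2
\quad\text{and}\quad J=\oint tu^\alpha\|Y\|^2.
\end{equation}

When $r$ is bounded away from $1$, the weights $t$ and $u$ lie between
positive constants by \eqref{e:ut}. Hence \eqref{e:master} bounds the
$L^2$ norm of $Y$ by a multiple of $\|b\|_2$, and \eqref{e:Y} then
gives \eqref{e:gain}. By Lemma~\ref{l:cont}, \eqref{e:master} applies
to the sequences \eqref{e:orbit} for every $r\in\left]0,1\right[$. We
use these sequences from now on. They satisfy
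\begin{equation}
\label{e:gen}
\widehat b=\frac{x_0-z}{(1-\zeta)^3}\quad\text{and}\quad
\frac{\widehat a}{(1-\zeta)^2}
=\sum_{n\in\NN}\binom{n+4}{4}(y_n-z)\zeta^n.
\end{equation}

(i): By the Cauchy--Schwarz inequality and \eqref{e:int} with
$k=6-\alpha$, the right-hand side of \eqref{e:master} is at most
$64d\sqrt{Jh^{\alpha-5}}$. Consequently,
\begin{equation}
\label{e:IJ}
I\leq32\rho^2d^2h^{\alpha-5}\quad\text{and}\quad
J\leq4d^2h^{\alpha-5}.
\end{equation}
Taking the $N$th Fourier coefficient in \eqref{e:gen} and using
\eqref{e:int} with $k=4$, we get
\begin{equation}
\label{e:coef}
r^N\binom{N+4}{4}p(y_N-z)\leq\oint u^{-2}\|D\widehat a\|
\leq\sqrt{Ih^{-3}}.
\end{equation}
With \eqref{e:rN}, this gives
$p(y_N-z)\leq\frac32e^2\sqrt{32}\,\rho\,d\,h^{\alpha/2}$. Finally,
$2^{\alpha/2}\leq2$ and $3e^2\sqrt{32}<126$.

(ii): We show that $I+J=o(h^{\alpha-5})$ as $h\downarrow0$. Let
$\varepsilon>0$. Since $x_0-z\in(\ker D)^\perp$, there exists
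$v\in\ZZ$ such that $\|x_0-z-D^*v\|\leq\varepsilon$. By \eqref{e:Y}
and \eqref{e:gen},
\begin{equation}
\label{e:aY}
\|\widehat a-Y\|\leq u^{2+\alpha}\|Y\|+2d.
\end{equation}
Hence
\[
\oint u^\alpha|\scal{Y}{\widehat b}|\leq
\varepsilon\oint u^{\alpha-3}\|Y\|+\|v\|\oint
\big(u^{\alpha-3}\|D\widehat a\|+u^{2\alpha-1}\|Y\|
+2du^{\alpha-3}\big).
\]
As in (i), the first term is at most $2\varepsilon dh^{\alpha-5}$.
Jensen's inequality gives $\oint u^{2\alpha-4}\leq h^{\alpha-2}$.
Together with \eqref{e:ut}, this yields
\[
\oint u^{\alpha-3}\|D\widehat a\|\leq\sqrt{Ih^{\alpha-4}},\qquad
\oint u^{2\alpha-1}\|Y\|\leq\frac{8\sqrt J}{h},\qquad
\oint u^{\alpha-3}\leq\frac2h.
\]
By \eqref{e:IJ}, these three quantities are $O(h^{\alpha-9/2})$. Since
$\varepsilon$ is arbitrary, \eqref{e:master} gives
$I+J=o(h^{\alpha-5})$. The first assertion now follows from
\eqref{e:coef}. For the second, \eqref{e:gen}, \eqref{e:aY}, and
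\eqref{e:int} with $k=4+\alpha$ give
\[
r^N\binom{N+4}{4}\|y_N-z\|\leq\oint u^{-2}\big(17\|Y\|+2d\big)
\leq17\sqrt{Jh^{-3-\alpha}}+\frac{2d}{h}=o(h^{-4}).
\]
In view of \eqref{e:rN}, $y_N\to z$.
\end{proof}

Parseval's identity is not available in a general space $\ZZ$. The
Hilbert transform lets us carry out the Fourier analysis in $\HH$
alone.

\begin{theorem}
\label{t:2}
Consider the setting of Algorithm~\ref{algo:1}. Let $N\geq1$, let
$\eta\geq\max\{1,\eta_{N/(N+2)}(\ZZ)\}$, and suppose that
\begin{equation}
\label{e:alpha2}
\alpha=1+\frac2\pi\arctan\frac1{\rho\eta}.
\end{equation}
Then $p(y_N-z)\leq178\,\rho\,d_S(x_0)\,(N+2)^{-\alpha/2}$.
\end{theorem}
\begin{proof}
Take $z=P_Sx_0$, and set $d=\|x_0-z\|$ and $\mu=1/(\rho\eta)\leq1$.
Let $0<r\leq N/(N+2)$, let $(a_n,g_n)_{n\in\NN}$ be a square summable
sequence in $\CC$, extended by zero to $\mathbb Z$, and set
$b=a+K_rg$. Set $A=\sum_np(a_n)^2$ and $B=\sum_np^\circ(g_n)^2$. Then
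$B+\rho^{-2}A\leq2\sum_n\scal{a_n}{g_n}$, while
\[
\mu\sum_n\scal{(H_ra)_n}{g_n}\leq\mu\eta\sqrt{AB}
\leq\frac{B+\rho^{-2}A}{2}.
\]
We subtract, and use $\|g\|_2^2\leq B$, \eqref{e:symb}, and Parseval's
identity in $\HH$. This gives
\begin{equation}
\label{e:b1}
\frac{\|g\|_2^2}{2}+\frac{A}{2\rho^2}\leq
2\oint\re\big((1-i\mu\psi)\scal{\widehat a}{\widehat g}\big).
\end{equation}
By \eqref{e:K},
\[
\scal{\widehat a}{\widehat g}=\scal{\widehat b}{\widehat g}
-\frac{u^{-\alpha}e^{i\alpha\psi}}{16}\|\widehat g\|^2
+\frac{(1-\zeta)^2}{16}\|\widehat g\|^2.
\]
Lemma~\ref{l:trig}(ii) states that
$\re((1-i\mu\psi)e^{i\alpha\psi})\geq t$. Moreover,
$|1-i\mu\psi|\leq\min\{2,1/\cos\psi\}$, so $|1-i\mu\psi|u^2\leq4$ by
\eqref{e:ut}. The last term thus contributes at most $\|g\|_2^2/2$ to
\eqref{e:b1}, and we obtain
\begin{equation}
\label{e:b2}
\frac{A}{2\rho^2}\leq\oint\Big(4\|\widehat b\|\,\|\widehat g\|
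-\frac{tu^{-\alpha}}{8}\|\widehat g\|^2\Big)
\leq32\oint\frac{u^\alpha}{t}\|\widehat b\|^2.
\end{equation}
Since $A\geq0$, the first inequality implies \eqref{e:gain}, uniformly
for $r\leq N/(N+2)$. By Lemma~\ref{l:cont}, we may apply \eqref{e:b2}
to \eqref{e:orbit} with $r=N/(N+2)$. Then $\|\widehat b\|=du^{-3}$,
and \eqref{e:int} gives $A\leq64\rho^2d^2h^{\alpha-5}$. Since
$\sum_k(k+1)^2r^{2k}=\oint u^{-4}\leq h^{-3}$,
\[
r^N\binom{N+4}{4}p(y_N-z)\leq\sum_{j=0}^N(N-j+1)r^{N-j}p(a_j)
\leq\sqrt{Ah^{-3}}\leq8\rho\,d\,h^{\alpha/2-4}.
\]
We conclude with \eqref{e:rN} and $24e^2<178$.
\end{proof}

\section{Complexity of nonsmooth convex minimization}
\label{sec:4}

We first check that the relaxed subgradient projector fits
Problem~\ref{prob:1}.

\begin{proposition}
\label{p:sub}
Let $p$ be as in Problem~\ref{prob:1}, let $f\colon\HH\to\RR$ be a
convex function that satisfies \eqref{e:sand}, and let $s$ be a
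selection of $\partial f$. Then $S$ is the set of minimizers of $f$,
and the operator \eqref{e:T} satisfies \eqref{e:hyp}.
\end{proposition}
\begin{proof}
The first claim is clear from \eqref{e:sand}. Set $F=(f-f_*)/M\geq0$.
The subgradient inequality gives
\[
2\scal{y-x}{x-Tx}\leq2F(x)\big(F(y)-F(x)\big)\leq F(y)^2-F(x)^2,
\]
and \eqref{e:hyp} follows from \eqref{e:sand}.
\end{proof}

By translation and scaling, we may normalize the problem so that
$x_0=0$, $f_*=0$, $M=1$, and $\|z\|\leq1$.

\begin{definition}
\label{d:1}
Let $\XX$ be a real Banach space, let $\rho\geq1$, and let $N\geq1$.
\begin{enumerate}
\item
A seminorm on a Hilbert space is \emph{modeled on} $\XX$ if it equals
$\|D\cdot\|$, where $D$ is a linear operator of norm at most $1$ into
a quotient of $\XX\oplus_2\ell^2$.
\item
$\mathcal F(\XX,\rho)$ is the class of convex functions
$f\colon\ell^2\to\RR$ such that $p(\cdot-z)/\rho\leq f\leq p(\cdot-z)$
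for some $z$ in the closed unit ball and some $p$ modeled on $\XX$.
\item
An \emph{$N$-step method} is a deterministic rule that produces points
$v_0,\ldots,v_N$ in $\ell^2$, where $v_k$ is an arbitrary function of
$(f(v_j),s(v_j))_{j<k}$.
\item
$\EE_N(\XX,\rho)$ is the infimum, over $N$-step methods, of the
supremum of $f(v_N)$ over $f\in\mathcal F(\XX,\rho)$ and over the
selections $s$ of $\partial f$.
\end{enumerate}
\end{definition}

On a separable Hilbert space, the seminorms modeled on $\ell^2$ are
exactly the Hilbertian seminorms $p\leq\|\cdot\|$. In general, (i)
covers operators into $\XX$ itself, as well as seminorms obtained by
partial minimization.

\begin{proposition}
\label{p:low}
In the setting of Lemma~\ref{l:chain}, suppose that $\|a\|\leq1$ and
that $q$ is modeled on $\XX$. Then
$\EE_N(\XX,\rho)\geq\rho^{-1}\inf q(a+V_N)$.
\end{proposition}
\begin{proof}
Let $\varphi$ and $s_0$ be given by Lemma~\ref{l:chain}, set
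$V_{N+1}=\KK$, and fix an $N$-step method. We construct a linear
isometry $U\colon\KK\to\ell^2$ while answering the queries of the
method.

At stage $k\in\{0,\ldots,N\}$, $U$ is defined on $V_k$ and $k$ answers
have been given, so $v_k$ is determined. Extend $U$ isometrically to
$V_{k+1}$ in such a way that $U(V_{k+1}\cap V_k^\perp)$ is orthogonal
to $v_0,\ldots,v_k$. Let $c_k\in V_k$ be defined by
$\scal{c_k}{y}=\scal{v_k}{Uy}$ for all $y\in V_k$. If $k<N$, answer
with the pair $(\varphi(a+c_k),Us_0(a+c_k))$. This is possible because
$s_0(a+c_k)\in V_{k+1}$.

At the end, $v_k\perp U(V_k^\perp)$ for every $k$, so $U^*v_k=c_k$.
The answers are therefore those of the function
$f(x)=\varphi(a+U^*x)$ and of the selection $s(x)=Us_0(a+U^*x)$ of
$\partial f$. This function belongs to $\mathcal F(\XX,\rho)$, with
$z=-Ua$ and $p=q\circ U^*$. Finally, $f(v_N)\geq q(a+c_N)/\rho$.
\end{proof}

We can now prove the two main results.

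\begin{theorem}
\label{t:A}
Let $\rho\geq1$, let $N\geq1$, and let $\nu(\rho)$ be as in
\eqref{e:nu}. Then
\begin{equation}
\frac{1}{7\rho\,(N+2)^{\nu(\rho)}}\leq\EE_N(\ell^2,\rho)
\leq\frac{126\,\rho}{(N+2)^{\nu(\rho)}}.
\end{equation}
The upper bound is achieved, for all $N$ simultaneously, by
Algorithm~\ref{algo:1} with $\alpha=2\nu(\rho)$ and the operator
\eqref{e:T}.
\end{theorem}
\begin{proof}
For the upper bound, query $\overline x_0,\ldots,\overline x_{N-1}$,
output $y_N$, and apply Proposition~\ref{p:sub} and
Theorem~\ref{t:1}(i).

For the lower bound, apply Lemma~\ref{l:markov} with
$\theta=\arccos(1/\rho)$ and $n=2N+1$, so that $\alpha=2\nu(\rho)$.
Regard $\KK=\mathbb C^m$ as a real Euclidean space, and set
\[
A=\operatorname{diag}(\lambda_1,\ldots,\lambda_m),\qquad
q(x)^2=\sum_{j=1}^m|\lambda_j|\,|x_j|^2,\qquad
a=(\sqrt{\omega_j})_{1\leq j\leq m}.
\]
Then $q$ is Hilbertian, $q\leq\|\cdot\|$, and $\|a\|=1$. Let $V_k$ be
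the real span of $Aa,\ldots,A^ka$. If $x\in E_k$ and
$y\in V_{k+1}^\perp$, then $Ax\in V_{k+1}$. Since
$\re\lambda_j\geq|\lambda_j|/\rho$, it follows that
\[
q(x)^2/\rho\leq\scal{Ax}{x}=\scal{Ax}{x+y}\leq q(x)\,q(x+y).
\]
Thus \eqref{e:chain} holds. Every $x\in a+V_N$ equals $Q(A)a$ for a
polynomial $Q$ of degree at most $N$ with $Q(0)=1$. Applying
\eqref{e:markov} to $P(\lambda)=\lambda Q(\lambda)^2$ gives
\[
q(x)^2=\sum_{j=1}^m\omega_j|P(\lambda_j)|
\geq\frac{1}{e\,(4N+3)^{2\nu(\rho)}}.
\]
Since $4\sqrt e<7$, Proposition~\ref{p:low} completes the proof.
\end{proof}

\begin{theorem}
\label{t:B}
Let $\XX$ be a real Banach space. Then the following are equivalent:
\begin{enumerate}
\item
$\XX$ is superreflexive.
\item
There exist $c>0$ and $\varepsilon\in\left]0,1\right]$ such that, for
every $\rho\geq1$ and every $N\geq1$,
\begin{equation}
\label{e:B}
\EE_N(\XX,\rho)\leq\frac{178\,\rho}{\sqrt{N+2}}\,
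\exp\Big(-\frac c\rho\big(\ln(N+2)\big)^\varepsilon\Big).
\end{equation}
\item
For every $\rho\geq1$,
$\liminf_{N\to+\infty}\sqrt N\,\EE_N(\XX,\rho)=0$.
\end{enumerate}
In this case, \eqref{e:B} is achieved by Algorithm~\ref{algo:1} with
the operator \eqref{e:T} and with $\alpha$ depending on $\XX$, $\rho$,
and $N$. If $\XX$ is a UMD space, one can take $\varepsilon=1$ and
$\alpha$ independent of $N$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): By Lemma~\ref{l:hilb}, there exist $C\geq\pi$
and $\varepsilon\in\left]0,1\right]$ such that
$\eta=C(\ln(N+2))^{1-\varepsilon}$ satisfies the assumption of
Theorem~\ref{t:2} for every quotient $\ZZ$ of $\XX\oplus_2\ell^2$. In
the UMD case, we can take $\varepsilon=1$. The value \eqref{e:alpha2}
satisfies $\alpha\geq1+1/(2\rho\eta)$, by concavity of $\arctan$ on
$[0,1]$. Hence Proposition~\ref{p:sub} and Theorem~\ref{t:2} give
\eqref{e:B} with $c=1/(4C)$. This also proves the last two assertions.

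(ii)$\Rightarrow$(iii): Clear.

(iii)$\Rightarrow$(i): Suppose that some nonreflexive space is
finitely representable in $\XX$. Every nonreflexive Banach space
contains a bounded basic sequence on which some continuous linear
functional is identically $1$ \cite{Pelc62,Sing62}. Hence there exists
$B\geq1$ such that, for every $n$, the unit ball of $\XX$ contains
vectors $w_1,\ldots,w_n$ satisfying
\begin{equation}
\label{e:james}
(\forall\xi\in\RR^n)(\forall k\leq n)\quad
\Big\|\sum_{j=1}^k\xi_jw_j\Big\|+\Big|\sum_{j=1}^k\xi_j\Big|
\leq B\,\Big\|\sum_{j=1}^n\xi_jw_j\Big\|.
\end{equation}
Take $n=N+1$ and $\KK=\RR^n\subset\ell^2$. Let $V_k$ be the span of
the first $k$ coordinate vectors, let $\Pi_k$ be the projector onto
$V_k$, and set $\mathbf 1=(1,\ldots,1)$. For
$x=(x_1,\ldots,x_n)\in\KK$, define
\[
Lx=x_1w_1+\sum_{j=2}^n(x_j-x_{j-1})w_j\quad\text{and}\quad
q(x)=\inf_{v\in\KK}\sqrt{\|Lv\|^2+\|x-v\|^2}.
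\]
Then $q(x)$ is the norm of $(0,x)$ in the quotient of
$\XX\oplus_2\ell^2$ by $\{(Lv,-v)\mid v\in\KK\}$, so $q$ is modeled on
$\XX$. For $1\leq k<n$, $L\Pi_kx$ is the sum of the first $k$ terms of
$Lx$, minus $x_kw_{k+1}$. Hence \eqref{e:james} gives
$\|L\Pi_kx\|\leq B\|Lx\|$. It also gives $|x_j|\leq B\|Lx\|$ for every
$j$. In addition, $L(\mathbf 1-\Pi_k\mathbf 1)=w_{k+1}$. Therefore,
for $0\leq k<n$,
\begin{equation}
\label{e:q}
q(\Pi_kx)\leq Bq(x),\qquad|x_{k+1}|\leq2Bq(x),\qquad
q(\mathbf 1-\Pi_k\mathbf 1)\leq1.
\end{equation}
Set $a=\mathbf 1/\sqrt n$. Let $k<N$, $x\in E_k$, and
$y\in V_{k+1}^\perp$. Then
$x=\Pi_k(x+y)+(x+y)_{k+1}(\mathbf 1-\Pi_k\mathbf 1)$, and \eqref{e:q}
yields $q(x)\leq3Bq(x+y)$. Thus \eqref{e:chain} holds with $\rho=3B$.
Every $x\in a+V_N$ has last coordinate $1/\sqrt n$, so
$q(x)\geq1/(2B\sqrt n)$. By Proposition~\ref{p:low},
\[
(\forall N\geq1)\quad\EE_N(\XX,3B)\geq\frac{1}{6B^2\sqrt{N+1}},
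\]
and (iii) fails.
\end{proof}

\begin{remark}
The UMD case covers the spaces $L^q$ and the Schatten classes for
$1<q<+\infty$. We do not know whether a power of $N$ can be gained for
every superreflexive space. The exact exponent is determined here only
in the Hilbertian case, and the lower bounds are proved only for
deterministic methods.
\end{remark}

\section{Examples and applications}
\label{sec:5}

Throughout this section, $p\leq\|\cdot\|$ is a Hilbertian seminorm.
The first example does not require the minimum value.

\begin{example}
Let $L>0$, and let $f\colon\HH\to\RR$ be a convex function such that
\[
(\forall x\in\HH)\quad
\frac{L}{2\rho^2}\,p(x-z)^2\leq f(x)-f_*\leq\frac L2\,p(x-z)^2.
\]
Run Algorithm~\ref{algo:1} with $\alpha=2\nu(\rho)$ and
$T_n\equiv\Id-s/L$, where $s$ is a selection of $\partial f$. Then
$y_N\to P_Sx_0$ and
\[
f(y_N)-f_*\leq
\frac{(126\rho)^2L\,d_S(x_0)^2}{2\,(N+2)^{2\nu(\rho)}}.
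\]
On $\ell^2$, the exponent $2\nu(\rho)>1$ is optimal among
deterministic first-order methods. Under the quadratic upper bound
alone, the optimal exponent is $1$ \cite{Gouj22}.
\end{example}
\begin{proof}
We have $2\scal{y-x}{s(x)}/L\leq2(f(y)-f(x))/L$. This gives
\eqref{e:hyp}, and Theorem~\ref{t:1} applies. If
$F\in\mathcal F(\ell^2,\rho)$, then $F^2/2$ is in the present class
with $L=1$, and an oracle for $F$ provides one for $F^2/2$. Optimality
therefore follows from Theorem~\ref{t:A}.
\end{proof}

Next, we consider sharp minima.

\begin{example}
\label{ex:sharp}
In Proposition~\ref{p:sub}, suppose that $p(\cdot-z)\geq\mu d_S$ for
some $\mu\in\left]0,1\right]$, and take $\alpha=2\nu(\rho)$. By
Theorem~\ref{t:1}(i), $\lceil(252\rho/\mu)^{1/\nu(\rho)}\rceil$
iterations halve the distance to $S$. Restarting from the output
therefore reduces this distance by a factor $\varepsilon\leq1/2$ in
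\[
O\big((\rho/\mu)^{1/\nu(\rho)}\ln(1/\varepsilon)\big)
\]
oracle calls. The classical bound for the iterates of \eqref{e:G} has
the exponent $2$ in place of $1/\nu(\rho)<2$ \cite{Poly69}.
\end{example}

Condition \eqref{e:sand} arises in regression with outliers, where $f$
is polyhedral.

\begin{example}
Let $A\colon\HH\to\RR^m$ be linear and bounded, let $o\in\RR^m$ be
supported in a set $I$, and set $f(x)=\|Ax-Az-o\|_1$. Suppose that,
for some $\delta\geq0$ and $\varepsilon\geq0$ with
$\delta+2\varepsilon<1$,
\[
(\forall v\in\HH)\quad(1-\delta)Mp(v)\leq\|Av\|_1\leq Mp(v)
\quad\text{and}\quad\|(Av)_I\|_1\leq\varepsilon Mp(v).
\]
Since $\|Av\|_1-2\|(Av)_I\|_1\leq f(z+v)-f(z)\leq\|Av\|_1$, condition
\eqref{e:sand} holds with $f_*=\|o\|_1$ and
$\rho=1/(1-\delta-2\varepsilon)$. This value of $\rho$ does not depend
on the conditioning of $p$.
\end{example}

Our last example is a multi-layer iteration in the sense of
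\cite{Comb17}, in which the order of the layers changes arbitrarily.

\begin{example}
Let $C_1,\ldots,C_m$ be closed affine subspaces of $\HH$ with nonempty
intersection $S$. For every $n\in\NN$, let $Q_n$ be the composition of
their $m$ projectors in any order. Run Algorithm~\ref{algo:1} with
$T_n=\Id+(Q_n-\Id)/(2m)$ and $\alpha=1+1/(m+1)$. Then $y_N\to P_Sx_0$
and
\[
\sum_{i=1}^md_{C_i}(y_N)^2=o\big(N^{-1-1/(m+1)}\big).
\]
For the iterates of the cyclic projection method, the corresponding
exponent is $1$, and it cannot be improved in general
\cite[Theorem~4.3]{Reic23}. We do not claim that the exponent above is
optimal.
\end{example}
\begin{proof}
We may assume that $z=0\in S$. Set $p^2=m^{-1}\sum_id_{C_i}^2$. Fix
$n$ and $x$, and number the subspaces in the order in which $Q_n$ uses
them. Set $v_0=x$, $v_i=P_{C_i}v_{i-1}$, $g=x-v_m$, and
$\Sigma=\|g\|^2+\sum_i\|v_{i-1}-v_i\|^2$. Since
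$v_{i-1}-v_i\perp C_i$, we have $2\scal{x}{g}=\Sigma$ and
$p^\circ(g)^2\leq m\Sigma$. Set $c=\sin(\pi/(2m+2))$. The least
eigenvalue of the discrete Dirichlet Laplacian on $m$ points is
$4c^2$. Applying this to $0,x-v_1,\ldots,x-v_m,0$ gives
\[
mp(x)^2\leq\sum_{i=1}^m\|x-v_i\|^2\leq\frac{\Sigma}{4c^2}.
\]
Thus $p^\circ(g/(2m))^2+c^2p(x)^2\leq\Sigma/(2m)=2\scal{x}{g/(2m)}$.
By Lemma~\ref{l:cone}(i), \eqref{e:hyp} holds with $\rho=1/c$. Since
$2\nu(1/c)=1+1/(m+1)$, Theorem~\ref{t:1}(ii) applies.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item
Mean value iterations of \eqref{e:T} do not accelerate, even when
$\rho=1$. Take $\HH=\RR$, $M=1$, $x_0=1$, and $f(x)=|x|/\sqrt{N+1}$.
Every point obtained from convex combinations and $N$ evaluations of
$T$ is at least $(N/(N+1))^N\geq1/e$. Its error is thus at least
$1/(e\sqrt{N+1})$. The passage from the convex hull to the affine hull
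in \eqref{e:CG} is therefore essential.
\item
Knowledge of $\rho$ can be traded for a logarithmic factor in the
cost. Set $m=\lceil\ln(N+2)\rceil$, run Algorithm~\ref{algo:1} with
the operator \eqref{e:T} for each $\alpha\in\{1,1+1/m,\ldots,2\}$, and
keep the output $y_N$ with the least value of $f$. This takes
$(m+1)(N+1)$ oracle calls. By Theorem~\ref{t:1}(i), the upper bound of
Theorem~\ref{t:A} is multiplied by at most $\sqrt e$.
\end{enumerate}
\end{remark}

\end{document}
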